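# Learning an Intersection of Halfspaces over a Nearly Uniform Distribution: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Kannan showed how to learn an intersection of $\ell$ halfspaces over the uniform distribution on the $n$-dimensional ball, when the normal vectors span a space of constant dimension $k$. We ask what this costs when the density is unknown and may vary by a factor $e^\eta$, all labels remaining correct. Let
$$\mu=\min\{k,\ \ln\ell,\ (\eta^2k)^{1/3}\}.$$
If $\mu\ge C\ln k$ and $n\ge e^\mu$, for an absolute constant $C$, we construct examples on which statistical query algorithms need complexity $n^{\Omega(\mu)}$ to do noticeably better than guessing. We also give a statistical query algorithm that reaches error $\epsilon$ in time $F(k,\eta,\epsilon)\,n^{O(\mu+\ln k)}$.

In particular, if the density may vary by one percent and $\ell$ is unrestricted, the best exponent of $n$ in this model is $\Theta(k^{1/3})$. If $\eta\le 1/(5\sqrt k)$, the exponent is an absolute constant.

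## 1 Introduction

Blum and Kannan [2] learn an intersection of halfspaces over the uniform distribution on the ball by searching for its *relevant subspace*, the span of the normal vectors. Their main observation is that the mean or the second moments of the positive examples always reveal a relevant direction. They expected statistics of this kind to remain useful for "reasonably nice" distributions.

We measure how far this is so for one of the mildest departures from their setting: the density stays within a bounded factor of uniform. This happens, for instance, if each example is discarded with a probability between 0 and 1% that depends on its position in an unknown way. No label is ever wrong.

The quantity we study is the exponent of the ambient dimension $n$. For the exact distribution, this exponent need not depend on the relevant dimension $k$. We show that a small change of density can conceal the relevant subspace from all moments up to degree about $k^{1/3}$, and no further.

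### 1.1 Previous theoretical work

For Gaussian examples, Vempala [17] used principal components to learn convex concepts with an exponent independent of $k$. For arbitrary distributions there are strong statistical query lower bounds [12, 16], but the hard distributions are far from uniform on the ball.

Two upper bounds apply to a bounded change of density. Polynomial regression [11], together with Ball's surface area bound [1], gives exponent $O(\sqrt k)$ at constant error. Diakonikolas, Iakovidis, Kane and Ma [5] treat distributions that are smooth with respect to a Gaussian, a wider class than ours. For fixed smoothness and positive mass, they obtain exponents $O(k+\log(1/\epsilon))$ and $O(\log(\ell/\epsilon))$ from positive examples alone.

The closest lower bounds either corrupt labels or withhold some of the data. With adversarial labels, Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [9], following [7], prove that exponent $\tilde\Omega(\sqrt k)$ is necessary. With positive examples only, [5] proves that exponent $\Omega(\log(\ell/\epsilon))$ is necessary. In our lower bound the learner sees both classes, correctly labeled.

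We borrow several ideas.

- Hiding a moment-matching distribution in a random subspace, and repairing approximate matches, follows the line of work begun in [8].
- Our random polytope is of the type introduced by Nazarov [14] and used in [9, 11].
- De, Nadimpalli and Servedio [4] related the inradius of a convex set to the growth of its measure under dilation.
- Our algorithm follows the iterative subspace approximation scheme of [6]; see also [5].

The new parts are the reweighted example and the matching geometric bound, Theorem 7.

### 1.2 Our results

Call a distribution on the unit ball $B_n$ *$\eta$-nearly uniform* if its density $w$ satisfies $\sup w\le e^\eta\inf w$. Let $\mathcal C(k,\ell)$ be the class of intersections of at most $\ell$ closed halfspaces whose normals span at most $k$ dimensions. We assume $k\ge2$, allow $\ell=\infty$, and put
$$\mu=\min\{k,\ \ln \ell,\ (\eta^2k)^{1/3}\}.$$
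The learner knows $k,\ell,\eta$, but not the distribution.

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds whenever $\mu\ge C\ln k$ and $n\ge e^\mu$. There are a concept $P\in\mathcal C(k,\ell)$ and an $\eta$-nearly uniform distribution $\mathcal D$ such that, if the pair $(P,\mathcal D)$ is rotated at random, every algorithm making at most $n^{c\mu}$ statistical queries of tolerance at least $n^{-c\mu}$ has error at least $\frac12-n^{-c\mu}$ with probability at least $1-n^{-c\mu}$.*

**Theorem 2** *The class $\mathcal C(k,\ell)$ can be learned to error $\epsilon$ over every $\eta$-nearly uniform distribution, with probability $0.99$, in time $F(k,\eta,\epsilon)\,n^{O(\mu+\ln k)}$. The algorithm can be run with statistical queries whose number and inverse tolerance obey the same bound. If $\eta\le1/(5\sqrt k)$, the exponent of $n$ is an absolute constant.*

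Thus the statistical query exponent is $\Theta(\mu)$ whenever $\mu\ge C\ln k$. For unrestricted $\ell$ and large $k$, the picture is as follows.

| Variation of the density | Exponent of $n$ |
|---|---|
| $\eta\le 1/(5\sqrt k)$ | $O(1)$ |
| $(C\ln k)^{3/2}/\sqrt k\le\eta\le k$ | $\Theta(\eta^{2/3}k^{1/3})$ |
| $\eta\ge k$ | $\Theta(k)$ |

The condition $n\ge e^\mu$ is automatic when $\ell\le n$. For example, $n$ halfspaces with $k=\lceil\ln^3n\rceil$ require complexity $n^{\Omega(\log n)}$ when the density may vary by one percent.

Three limits should be noted. The lower bound is for statistical query algorithms. Our factor $F$ is not polynomial in $1/\epsilon$; Theorem 2 is there to show that Theorem 1 has the right exponent. Between the first two rows of the table we show only that the exponent is $O(\ln k)$.

Here is the reason for the cube root. Scale the examples so that their relevant part looks Gaussian. To be invisible to moments of degree $d$, the concept must keep its facets at distance about $\sqrt d$ from the origin. Dilating it by $1+s$ then changes the odds of a positive label by a factor of about $e^{sd}$. Polynomials of degree $d$ can focus on radii $\sqrt k\pm\sqrt d$, which corresponds to $s=\sqrt{d/k}$. The density has to cancel this change, so we need $\eta\approx d^{3/2}/\sqrt k$.

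Section 3 shows that this much variation is enough. Section 4 shows that it is needed for every convex concept, and Section 5 turns that into an algorithm.

## 2 Notation, definitions, and preliminaries

A *statistical query* [10] is a function $\psi:B_n\times\{+,-\}\to[-1,1]$. With tolerance $\tau$, the answer is an adversarially chosen number within $\tau$ of the expectation of $\psi$ on a labeled example. Queries may be adaptive, and hypotheses may be arbitrary.

We write $\gamma$ for standard Gaussian measure and $\sigma$ for the uniform probability measure on the sphere $S^{n-1}$. Norms and expectations of functions refer to whichever of these is in use. The operator $\Pi_d$ is orthogonal projection onto polynomials of degree at most $d$, and $\Pi_d^0f=\Pi_df-\mathbf Ef$. Orthogonal projection onto a subspace $V$ is $\pi_V$.

**Fact 3**

(a) [13, 15] *A polynomial $q$ of degree at most $d$ satisfies $\|q\|_4\le3^d\|q\|_2$ under $\gamma$, and also under $\sigma$ if $d\le n$. By duality, $\|\Pi_df\|_2\le3^d\|f\|_{4/3}$.*

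(b) [3, Lemma 2.2] *If $\theta\sim\sigma$, $y=\sqrt n(\theta_1,\dots,\theta_k)$ with $k<n$, and $0<\xi\le\frac12$, then*
$$\Pr\big[\,\big||y|^2/k-1\big|>\xi\,\big]\le2e^{-k\xi^2/6}.$$

(c) [1] *Every convex set in $\mathbf R^k$ has Gaussian surface area at most $4k^{1/4}$. Hence the points within distance $s$ of its boundary have measure at most $8k^{1/4}s$.*

The next lemma turns approximate moment matching into exact matching by a small *multiplicative* change. Both bounds use it.

**Lemma 4** *Work under $\gamma$, or under $\sigma$ with $n\ge d$. Suppose $0\le u\le U$ and $\|\Pi_{2d}(u-1)\|_2\le\zeta$, where $U\ge1$ and*
$$0<\beta:=6\cdot9^d\sqrt U\,\zeta\le1.$$
*Then there is a function $\tilde u$ with $(1-\beta)u\le\tilde u\le(1+\beta)u$ and $\Pi_d(\tilde u-1)=0$.*

**Proof:** See the appendix. ■

## 3 Hiding the relevant subspace

We prove Theorem 1. Set
$$t^2=10^{-6}\mu,\qquad \xi=t/\sqrt k,\qquad \omega=5t^2\xi,\qquad d=\lfloor t^2/2000\rfloor .$$
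By taking $C$ large, we may assume that $t^2\ge100\ln k$ and that $t$ exceeds any given absolute constant. The definitions also give
$$\xi\le10^{-3},\quad \omega\le t^2/200,\quad 4\omega\le\eta,\quad 9^d\le e^{t^2/800},\quad e^{t^2}\le\ell,\quad n\ge e^{4t^2}.$$

### 3.1 How to build the example

For $\theta\in S^{n-1}$ write $y=\sqrt n(\theta_1,\dots,\theta_k)$. Let $T$ be the set of $\theta$ with $\big||y|^2/k-1\big|\le\xi$. By Fact 3(b), $\sigma(T^c)\le2e^{-t^2/6}$.

Let $\bar\Phi$ be the upper tail of the standard normal distribution, and put $p_0=\bar\Phi(t(1-\xi))$. Then $e^{-t^2}\le p_0\le e^{-t^2/3}$. Let $L$ be the largest integer with $(1-p_0)^L\ge\frac12$. Thus $Lp_0\le1$ and $L\le e^{t^2}\le\ell$.

Choose independent standard Gaussian vectors $a_1,\dots,a_L\in\mathbf R^k$, and define
$$Q=\{y: a_i\cdot y\le t\sqrt k\text{ for all }i\},\qquad P=\{x:\sqrt n(x_1,\dots,x_k)\in Q\}.$$
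A fixed point $y$ violates each constraint with probability $p(y)=\bar\Phi(t\sqrt k/|y|)$. It therefore lies in $Q$ with probability $g(y)=(1-p(y))^L$.

On $T$, the argument of $\bar\Phi$ is between $t(1-\xi)$ and $t(1+\xi)$. Since $-(\ln\bar\Phi)'(s)\le s+1\le2t$ in that range,
$$e^{-4t^2\xi}p_0\le p(y)\le p_0.$$
Maximality of $L$ gives $1-(1-p_0)^L\ge\frac12-p_0$. The function $p\mapsto1-(1-p)^L$ is concave and vanishes at $0$. So on $T$,
$$\tfrac12\ \ge\ 1-g(y)\ \ge\ e^{-4t^2\xi}\big(\tfrac12-p_0\big)\ \ge\ \tfrac12e^{-\omega}.$$
The last step uses $t^2\xi\ge k^{-1/2}$ and $p_0\le k^{-33}$. It follows also that $1\le2g\le2-e^{-\omega}\le e^\omega$ on $T$.

We weight each label by the inverse of its probability. Put $\phi_+=1/g$ and $\phi_-=1/(1-g)$ on $T$, and $\phi_\pm=2$ off $T$. Both functions take values in $[2e^{-\omega},U]$, where $U=2e^\omega$. For each radius $r$, define functions on the sphere by
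$$u_{+,r}(\theta)=\phi_+(y)\,\mathbf 1[ry\in Q],\qquad u_{-,r}(\theta)=\phi_-(y)\,\mathbf 1[ry\notin Q].$$
Let $r_0=e^{-1/\sqrt n}$.

**Lemma 5** *For some choice of $a_1,\dots,a_L$, both signs and all $r\in[r_0,1]$ satisfy*
$$\|\Pi_{2d}(u_{\pm,r}-1)\|_2\le5e^{-t^2/40}.$$

**Proof.** Let $f_\pm=\Pi_{2d}\big((u_{\pm,1}-1)\mathbf 1_T\big)$. By the choice of $\phi_\pm$, these random polynomials have expectation zero over the $a_i$.

Let $K_i=\{\theta:a_i\cdot y>t\sqrt k\}$. Omit the $i$th constraint, leaving $\phi_\pm$ unchanged. This changes $u_{\pm,1}\mathbf 1_T$ only on $K_i\cap T$, and by at most $U$. By Fact 3(a), it changes $f_\pm$ by a polynomial of squared norm at most $81^dU^2\sigma(K_i\cap T)^{3/2}$. The Efron–Stein inequality, applied to each coefficient of $f_\pm$ in an orthonormal basis, gives
$$\mathbf E_a\|f_\pm\|_2^2\le81^dU^2L\,\mathbf E_a\,\sigma(K_1\cap T)^{3/2}.$$

We have $\mathbf E_a\sigma(K_1\cap T)\le p_0$. Except with probability $e^{-k/2}$, we have $|a_1|\le2\sqrt k$. In that case the cap bound $\Pr[\theta_1\ge s]\le e^{-ns^2/2}$ gives $\sigma(K_1)\le e^{-t^2/8}$. Therefore
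$$L\,\mathbf E_a\,\sigma(K_1\cap T)^{3/2}\le e^{-t^2/16}Lp_0+e^{t^2-k/2}\le2e^{-t^2/16}.$$
Adding the bounds for the two signs, we can fix the $a_i$ so that both norms satisfy
$$\|f_\pm\|_2\le2\cdot9^dUe^{-t^2/32}\le4e^{-t^2/40}.$$

Off $T$ we have $|u_{\pm,1}-1|=1$. That part contributes at most $\sqrt2e^{-t^2/12}$ to the norm.

Finally, $u_{\pm,r}$ and $u_{\pm,1}$ differ only where some $a_i\cdot y$ lies in $(t\sqrt k,\,t\sqrt k/r]$. The variable $a_i\cdot y$ has a symmetric unimodal density, which is at most $1/(2s)$ at each $s>0$. So each such event has measure at most $\ln(1/r)\le n^{-1/2}$, and
$$\|u_{\pm,r}-u_{\pm,1}\|_2\le U(L/\sqrt n)^{1/2}\le Ue^{-t^2/2}.$$
The three contributions sum to at most $5e^{-t^2/40}$. ■

Now apply Lemma 4 to each $u_{\pm,r}$, with $\zeta=5e^{-t^2/40}$. Here $\beta\le e^{-t^2/50}\le k^{-2}$, so $1\pm\beta$ lies in $[e^{-\omega},e^\omega]$. We obtain functions $\tilde u_{\pm,r}$ with the same supports and with
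$$\Pi_d(\tilde u_{\pm,r}-1)=0.\tag{1}$$
Define the density of $\mathcal D$, relative to the uniform distribution, by
$$w(r\theta)=\tfrac12\big(\tilde u_{+,r}(\theta)+\tilde u_{-,r}(\theta)\big)\quad(r\ge r_0),\qquad w(r\theta)=1\quad(r<r_0).$$
By (1), $w$ has average $1$ on every sphere. The two summands have complementary supports, so $e^{-2\omega}\le w\le e^{2\omega}$. Thus $\mathcal D$ is $\eta$-nearly uniform.

The region $r<r_0$ has mass $e^{-\sqrt n}$. On every sphere outside it, each label has probability exactly $\frac12$, and each class has exactly the moments of the uniform measure up to degree $d$. In particular, the mean and second moments used in [2] are blind to this concept, up to an exponentially small error.

### 3.2 Why statistical queries do not help

Let the *reference distribution* consist of a uniform point of $B_n$ with an independent fair label. For a query $\psi$ and a rotation $R$, let $\Delta_\psi(R)$ be its expectation under the rotated example minus its expectation under the reference distribution.

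**Lemma 6** *For a uniformly random rotation $R$, every query satisfies $\mathbf E_R\Delta_\psi(R)^2\le n^{-3d/4}$.*

**Proof.** Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$, and let $f_j$ be the component of $f$ in that space. Schur orthogonality says that
$$\mathbf E_R\langle f,h\circ R^{-1}\rangle^2=\sum_j\|f_j\|_2^2\,\|h_j\|_2^2/N_j.$$
The $N_j$ are nondecreasing, and $N_{d+1}\ge(n/(d+1))^{d+1}$.

Take $f(\theta)=\psi(r\theta,\pm)$ and $h=\tilde u_{\pm,r}-1$. Then $\|f\|_2\le1$ and $\|h\|_2^2\le2e^{2\omega}$. By (1), $h_j=0$ for $j\le d$. Since $d+1$ and $2e^{2\omega}$ are at most $n^{1/4}$, the root mean square of the inner product is at most $n^{-3d/8-1/4}$.

Up to an error of $2e^{-\sqrt n}$ from the inner region, $\Delta_\psi(R)$ is a combination of these inner products with nonnegative weights of total at most $1$. Minkowski's inequality and $d\le\ln n$ finish the proof. ■

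**Proof of Theorem 1.** Let $\tau=n^{-d/8}$. The oracle answers with the reference expectation whenever that is a legal answer.

Fix the random bits of an algorithm making at most $1/\tau$ queries of tolerance at least $\tau$, and run it on the reference answers. This produces a list of queries and a hypothesis $h$, none of which depend on $R$. Add the query $\mathbf 1[h(x)\ne b]$, where $b$ is the label. Its reference expectation is $\frac12$.

By Lemma 6 and Markov's inequality, all these queries have $|\Delta_\psi(R)|\le\tau$, except with probability
$$(1/\tau+1)\,\tau^{-2}n^{-3d/4}\le\tau.$$
When this holds, the real run is the same as the reference run, and $h$ has error at least $\frac12-\tau$. Since $d=\Omega(\mu)$, the theorem follows. ■

## 4 Why no convex set can be hidden further

In this section we work under $\gamma$ on $\mathbf R^k$. Let $Q$ be a closed convex set with $0<\gamma(Q)<1$, and let $A$ be its complement. For a weight $w:\mathbf R^k\to[1,e^\eta]$, put $Z_S=\mathbf E[w\mathbf 1_S]$.

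We say that $w$ *hides $Q$ to degree $d$* if
$$\mathbf E[w\mathbf 1_S\,q]=Z_S\,\mathbf E[q]$$
for both $S=Q$ and $S=A$, and for all polynomials $q$ of degree at most $d$.

**Theorem 7** *Suppose such a weight hides an intersection of at most $\ell$ halfspaces to degree $d$. Then $d<4k$ and $d=O(\mu+\ln k)$. If $\eta\le1/(3\sqrt k)$, then $d\le3$.*

The bound does not depend on the measure of $Q$. This is why the exponent in Theorem 2 does not depend on $\epsilon$. We first derive the form that the algorithm needs, and then prove the theorem through three lemmas.

**Corollary 8** *There are $d=O(\mu+\ln k)$, with $d\le4k$, and $\kappa=\kappa(k,\eta)>0$ with the following property. Let $Q$ be an intersection of at most $\ell$ halfspaces in at most $k$ dimensions, and put $\epsilon_Q=\min\{\gamma(Q),\gamma(A)\}$. If $\inf w\ge e^{-\eta}$ and $\sup w\le e^\eta\inf w$, then*
$$\sum_{S\in\{Q,A\}}\|\Pi^0_{2d}(w\mathbf 1_S)\|_2^2\ge\kappa\,\epsilon_Q^3.$$
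*If $\eta\le1/(5\sqrt k)$, one can take $d=4$.*

**Proof.** Adding dummy coordinates, assume the dimension is $k$. By Theorem 7, choose $d$ so that hiding to degree $d$ is impossible with parameter $\eta+1/(10\sqrt k)$.

Suppose the inequality fails. Apply Lemma 4 to $u=w\mathbf 1_S/Z_S$ for each $S$, with $U=e^\eta/\epsilon_Q$ and $\zeta=e^\eta\sqrt{\kappa\epsilon_Q}$. Then $\beta=6\cdot9^de^{3\eta/2}\sqrt\kappa$. This is at most $1/(40\sqrt k)$ for a suitable $\kappa(k,\eta)$. The repaired weight varies by a factor of at most $e^{\eta+4\beta}$. After rescaling, it hides $Q$ to degree $d$, a contradiction. ■

For the rest of the section, assume that $w$ hides $Q$ to degree $d\ge4$.

**Lemma 9** *The set $Q$ contains the ball of radius $\sqrt d/2$ about the origin. Also $d<4k$ and $d\le12(\ln\ell+1)$.*

**Proof.** Suppose $Q\subseteq\{x:a\cdot x\le\rho\}$, where $|a|=1$. Let $j=\lfloor(d-1)/2\rfloor\ge d/4$. Put $q=h_{j-1}(a\cdot x)+h_j(a\cdot x)$, where the $h_i$ are the orthonormal Hermite polynomials. The three-term recurrence gives
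$$0\le\mathbf E\big[w\mathbf 1_Q\,(\rho-a\cdot x)\,q^2\big]=Z_Q(2\rho-2\sqrt j).$$
So $\rho\ge\sqrt d/2$, which proves the first claim.

The probability measure $w\mathbf 1_A\gamma/Z_A$ is supported where $|x|^2>d/4$, and it gives $|x|^2$ mean $k$. Hence $d<4k$.

Take $i=\lfloor d/12\rfloor$. Under the same measure, $(a\cdot x)^{2i}$ has mean $(2i-1)!!\le i^i$. So each constraint is violated with probability at most $(4i/d)^i\le3^{-i}$. Some constraint is always violated, and therefore $\ell\ge3^i$. ■

The next lemma says that a hidden set changes measure slowly under dilation.

**Lemma 10** *Let $d\ge12$, $\delta=\frac1{100}\sqrt{d/k}$ and $\eta'=\eta+2e^{-d/5}$. For $S\in\{Q,A\}$ and $|s|\le\delta$,*
$$\gamma((1+s)S)\ge e^{-\eta'}\gamma(S).$$

**Proof.** Define $a$ by $(1+s)^2=1-2a$, so that $|a|\le2\delta\le0.04$. Put $z=a(|x|^2-k)$. A change of variables gives
$$\gamma((1+s)S)=\mathbf E[e^z\mathbf 1_S]\,/\,\mathbf E[e^z].$$

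Let $j$ be the largest odd integer with $2j\le d$, so that $j\ge d/3$. Let $q$ be the Taylor polynomial of $e^z$ of degree $j$ in $z$. Because $j$ is odd,
$$0\le e^z-q\le2^{-j-1}e^{2|z|}.$$
The standard bound $\mathbf Ee^{\lambda(|x|^2-k)}\le e^{2k\lambda^2}$, valid for $|\lambda|\le\frac14$, yields
$$\mathbf E[e^z-q]\le2^{-j}e^{32k\delta^2}\le e^{-d/5}.$$
Since $\mathbf Ee^z\ge1$, we get $\mathbf Eq\ge(1-e^{-d/5})\mathbf Ee^z$. As $q$ has degree at most $d$ in $x$,
$$\mathbf E[e^z\mathbf 1_S]\ge e^{-\eta}\mathbf E[e^zw\mathbf 1_S]\ge e^{-\eta}\mathbf E[qw\mathbf 1_S]=e^{-\eta}Z_S\mathbf Eq\ge e^{-\eta'}\gamma(S)\,\mathbf Ee^z.\qquad■$$

The main lemma says the opposite: a hidden set must change measure quickly under dilation.

**Lemma 11** *Let $H\ge\max\{1,\eta\}$, and suppose $\Delta=320H/d\le1$. Then the following cannot both hold:*

(i) $\gamma((1+\Delta)A)\ge e^{-H}\gamma(A)$;

(ii) $\gamma((1+i\Delta)Q)\le e^{iH}\gamma(Q)$ *for all integers $i\ge1$.*

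**Proof.** Suppose both hold. Write $Q'=(1+\Delta)Q$, and let $A'=(1+\Delta)A$ be its complement. Let $X,Y$ be standard Gaussian vectors with correlation $1-\Delta/4$. We will show that convexity makes it hard to pass from $A'$ to $Q$, whereas hiding makes it easy.

*Convexity.* Suppose $x\notin(1+i\Delta)Q$, where $i\ge1$. There is a halfspace $\{y:a\cdot y\le\rho\}$ containing $Q$, with $|a|=1$ and $a\cdot x>(1+i\Delta)\rho$. By Lemma 9, $\rho^2\ge d/4$.

Given $X=x$, the variable $a\cdot Y$ has mean at least $\rho+i\Delta\rho/2$ and variance at most $\Delta/2$. Hence
$$\Pr[Y\in Q\mid X=x]\le e^{-i^2\Delta\rho^2/4}\le e^{-20i^2H}.$$
Taking $i=1$ bounds $\Pr[X\in A',Y\in Q]$ by $e^{-20H}\gamma(A')$. Summing over the shells between consecutive dilates and using (ii) bounds it by $\gamma(Q)\sum_{i\ge1}e^{(i+1)H-20i^2H}$. Therefore
$$\Pr[X\in A',\,Y\in Q]\le e^{-17H}\min\{\gamma(A'),\gamma(Q)\}.\tag{2}$$

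*Hiding.* For $S\in\{Q,A\}$, the function $w\mathbf 1_S$ has no Hermite components of degrees $1,\dots,d$. Conditional expectation given $X$ multiplies each higher component by at most $(1-\Delta/4)^d\le e^{-80H}$. So, for every measurable set $M$,
$$\big|\mathbf E[\mathbf 1_M(X)(w\mathbf 1_S)(Y)]-\gamma(M)Z_S\big|\le\mathrm{err}:=e^{-79H}\sqrt{\gamma(M)\gamma(S)}.$$
Since $1\le w\le e^H$, this implies
$$e^{-H}\big(\gamma(M)\gamma(S)-\mathrm{err}\big)\le\Pr[X\in M,\,Y\in S]\le e^H\gamma(M)\gamma(S)+\mathrm{err}.\tag{3}$$
We apply (3) three times.

First take $(M,S)=(A',A)$. By (2), the probability is at least $\gamma(A')/2$. Dividing by $\gamma(A')$ and using (i), we get $\frac12\le e^H\gamma(A)+e^{-78H}$. Thus $\gamma(A)\ge e^{-2H}$ and $\gamma(A')\ge e^{-3H}$.

Next take $(M,S)=(Q',Q)$. By (2), the probability is at least $\gamma(Q)/2$. Dividing by $\gamma(Q)$ and using (ii), we get $\frac12\le e^H\gamma(Q')+e^{-78H}$. Thus $\gamma(Q')\ge e^{-2H}$ and $\gamma(Q)\ge e^{-3H}$.

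Finally take $(M,S)=(A',Q)$. The lower bound in (3) is at least $e^{-H}(e^{-6H}-e^{-79H})\ge e^{-8H}$. This contradicts (2). ■

**Proof of Theorem 7.** In view of Lemma 9, the first assertion follows if we rule out
$$d\ge C_1\big((\eta^2k)^{1/3}+\ln k\big)$$
for a large absolute constant $C_1$. Suppose this inequality holds. Then $d\ge320$, and the quantities in Lemma 10 satisfy
$$\delta d=\frac{d^{3/2}}{100\sqrt k}\ge3200\,\eta'.$$
Put $H=\max\{1,\eta'\}$ and $\Delta=320H/d$, so that $\eta'\Delta/\delta\le H/10$. We verify the two conditions of Lemma 11.

The function $G(s)=\gamma((1+s)Q)$ is log-concave, because $\gamma$ is log-concave and $Q$ is convex. Lemma 10 gives $G(-\delta)\ge e^{-\eta'}G(0)$. Hence
$$G(s)\le e^{\eta's/\delta}G(0)\qquad(s\ge0),\tag{4}$$
which proves (ii).

If $\Delta\le\delta$, then $\Delta\le1$ and (i) is immediate from Lemma 10. Otherwise $320H>3200\eta'$, so $H=1$, and again $\Delta\le1$. Let $\lambda=\ln(G(\Delta)/G(0))$. By (4), $0\le\lambda\le1/10$. Lemma 10 applied to $A$ gives $G(\delta)-G(0)\le\eta'\gamma(A)$. By concavity of $\ln G$,
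$$\lambda\le\frac\Delta\delta\cdot\frac{\eta'\gamma(A)}{\gamma(Q)}\le\frac{\gamma(A)}{10\,\gamma(Q)}.$$
Thus $G(\Delta)-G(0)\le2\lambda\gamma(Q)\le\gamma(A)/5$, and (i) holds in this case too. This contradicts Lemma 11.

For the last assertion, suppose $d\ge4$. Let $f=|x|^2-k$, and let $S$ be whichever of $Q,A$ has smaller measure. By Lemma 9, $(1+s)Q\supseteq Q+sB_k$ for $s>0$. The Gaussian isoperimetric inequality therefore gives
$$|\mathbf E[f\mathbf 1_S]|=G'(0)\ge\sqrt{2/\pi}\,\gamma(S).$$
On the other hand, hiding gives $\mathbf E[fw\mathbf 1_S]=0$ and $\mathbf E[f^2w\mathbf 1_S]=2kZ_S$. Since $0\le1-1/w\le\eta$,
$$|\mathbf E[f\mathbf 1_S]|\le\eta\,\mathbf E[|f|w\mathbf 1_S]\le\eta\sqrt{2k}\,Z_S\le\eta e^\eta\sqrt{2k}\,\gamma(S).$$
Thus $\eta e^\eta\ge1/\sqrt{\pi k}$, which is false when $\eta\le1/(3\sqrt k)$. ■

## 5 The algorithm

We prove Theorem 2. Let $P$ be the target, regarded as a convex subset of $\mathbf R^n$, and let $V$ be its relevant subspace. Take $d$ and $\kappa$ from Corollary 8, and put $\epsilon_0=e^{-\eta}\epsilon/4$. Choose $\alpha\in(0,\epsilon_0]$ and then $s\in(0,1)$ so that
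$$e^\eta\sqrt{2\alpha}\le\tfrac12\sqrt{\kappa\epsilon_0^3},\qquad 9k^{1/4}(2s\sqrt k)^{1/2}\le\alpha/2.$$
Set $\lambda=s^2\kappa\epsilon_0^3/(4k)$ and $\Lambda=2de^{2\eta}$. We may assume $\kappa\le1$, so $\lambda\le\Lambda$.

We may also assume $n\ge1/s^2$. For smaller $n$, a majority vote in each cell of a fine grid learns any convex set, at a cost depending only on $k,\eta,\epsilon$.

Put $Q=\sqrt nP$. By Fact 3(c) and Markov's inequality, a standard Gaussian vector $X$ and any jointly distributed $X'$ satisfy
$$\Pr[\mathbf 1_Q(X)\ne\mathbf 1_Q(X')]\le9k^{1/4}\big(\mathbf E|\pi_V(X-X')|\big)^{1/2}.\tag{5}$$

We first send each example $x$ to $X=\Psi(|x|)x/|x|$, where the increasing map $\Psi$ carries the radial law of the ball to that of the Gaussian. The new examples have a density $w$ relative to $\gamma$ that varies by a factor of at most $e^\eta$. In particular, $e^{-\eta}\le w\le e^\eta$. Write $b(X)$ for the label. Probabilities in the analysis are Gaussian unless stated otherwise.

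We have $\mathbf E\big||X|-\sqrt n\,|x|\big|\le2$, and hence $\mathbf E|\pi_V(X-\sqrt n\,x)|\le2\sqrt{k/n}$. By (5), the label $b(X)$ disagrees with membership of $X$ in $Q$ with probability at most $\alpha/2$.

The algorithm maintains a subspace $W$, divided into cells. For a cell $C$ and a label $b$, define a function on $W^\perp$ by
$$u_{C,b}(v)=\mathbf E\big[w(X)\mathbf 1[b(X)=b]\ \big|\ \pi_WX\in C,\ \pi_{W^\perp}X=v\big].$$
Put $p_{C,b}=\Pi_{2d}u_{C,b}$, and define the matrix
$$\mathbf G=\mathbf E_C\sum_b\mathbf E\big[\nabla p_{C,b}\,\nabla p_{C,b}^{T}\big],$$
extended by zero on $W$. It is positive semidefinite. Since $\sum_bu_{C,b}\le e^\eta$, its trace is at most $\Lambda$.

**THE ALGORITHM**

1. Start with $W=\{0\}$.
2. Divide $W$ into cells of equal Gaussian measure, using a product of quantile intervals. Make them so fine that redrawing a Gaussian point within its cell moves it by at most $s$ in expectation.
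3. Estimate the true probabilities of all cell–label pairs, with total error at most $\epsilon/4$. If the estimated majority labels have estimated error at most $3\epsilon/4$, output them and stop.
4. Estimate $\mathbf G$ by a symmetric matrix $\hat{\mathbf G}$ on $W^\perp$, to within $\lambda/4$ in operator norm. Add to $W$ all eigenvectors of $\hat{\mathbf G}$ with eigenvalue at least $\lambda/2$. Return to step 2.

**Lemma 12** *If step 3 does not stop, some unit vector $v\in V$ satisfies $v^T\mathbf Gv\ge\lambda$.*

**Proof.** Take a singular value decomposition $\pi_{W^\perp}v_i=s_iv_i'$, where the $v_i$ form an orthonormal basis of $V$. Let $V'$ be the span of those $v_i'$ with $s_i\ge s$. Let $X'$ be the sum of $\pi_{V'}X$ and a point redrawn from the cell of $\pi_WX$. Then
$$\mathbf E|\pi_V(X-X')|\le s+s\sqrt k\le2s\sqrt k.$$
By (5), the label $b(X)$ disagrees with membership of $X'$ in $Q$ with probability at most $\alpha$.

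Given the cell, the redrawn point is independent of $X$. So we can fix a point $x_C$ in each cell without increasing this probability. Put
$$Q_C=\{v\in V':x_C+v\in Q\}.$$
Each $Q_C$ is an intersection of at most $\ell$ halfspaces in at most $k$ dimensions. Let $\alpha_C$ be the conditional probability of disagreement in cell $C$, so that $\mathbf E_C\alpha_C\le\alpha$.

Since step 3 did not stop, every labeling of the cells has true error above $\epsilon/2$, and hence Gaussian error above $2\epsilon_0$. It follows that $\mathbf E_C\epsilon_{Q_C}\ge2\epsilon_0-\alpha\ge\epsilon_0$.

Let $\bar u_{C,b}$ be $u_{C,b}$ averaged over the directions orthogonal to $V'$, and let $w_C=\bar u_{C,+}+\bar u_{C,-}$. The weight $w_C$ satisfies the hypotheses of Corollary 8. The functions $\bar u_{C,+}$ and $\bar u_{C,-}$ are within squared distance $e^{2\eta}\alpha_C$ of $w_C\mathbf 1_{Q_C}$ and $w_C(1-\mathbf 1_{Q_C})$, respectively. Corollary 8, Jensen's inequality and the triangle inequality give
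$$\Big(\mathbf E_C\sum_b\|\Pi^0_{2d}\bar u_{C,b}\|_2^2\Big)^{1/2}\ge\sqrt{\kappa\epsilon_0^3}-e^\eta\sqrt{2\alpha}\ge\tfrac12\sqrt{\kappa\epsilon_0^3}.$$

Expand in a Hermite basis adapted to $V'$. Every squared coefficient on the left occurs in $\operatorname{tr}(\pi_{V'}\mathbf G)$ with multiplier at least $1$. So some $v_i'\in V'$ has $v_i'^T\mathbf Gv_i'\ge\kappa\epsilon_0^3/(4k)$. For this index,
$$v_i^T\mathbf Gv_i=s_i^2\,v_i'^T\mathbf Gv_i'\ge\lambda.\qquad■$$

**Error analysis:** If step 3 stops, the output has error at most $\epsilon$. Otherwise, let $W'$ be the space added in step 4. The trace bound gives $\dim W'\le4\Lambda/\lambda$. For the vector $v$ of Lemma 12,
$$\tfrac34\lambda\le v^T\hat{\mathbf G}v\le\tfrac12\lambda+2\Lambda\,|\pi_{W'}v|^2.$$
Thus $\operatorname{tr}(\pi_W\pi_V)$ increases by at least $\lambda/(8\Lambda)$. This trace never exceeds $k$, so step 4 is executed at most $8k\Lambda/\lambda$ times. The dimension of $W$ and the number of cells are therefore bounded in terms of $k,\eta,\epsilon$ alone.

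**Number of examples needed:** The matrix $\mathbf G$ is an explicit quadratic function of $n^{O(d)}$ Hermite coefficients per cell. Up to the known factor $1/\gamma(C)$, each coefficient is the expectation, on a labeled example, of a Hermite polynomial times the indicator of a cell–label pair. That function has second moment at most $e^\eta$, so truncating it at height $M$ changes its expectation by at most $e^\eta/M$.

It suffices to take $M$ and the inverse accuracy to be $n^{O(d)}$ times a function of $k,\eta,\epsilon$. After rescaling, every estimate is a statistical query of the claimed tolerance. By Hoeffding's inequality, all of them can be answered from $F(k,\eta,\epsilon)\,n^{O(d)}$ examples with probability $0.99$, and the running time obeys the same bound. Since $d=O(\mu+\ln k)$, and $d=4$ when $\eta\le1/(5\sqrt k)$, this proves Theorem 2. ■

## Appendix

**Proof of Lemma 4.** Let $q$ have degree at most $d$ and $\|q\|_2=1$. Fact 3(a) gives $\|q^2\|_2\le9^d$, so
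$$\mathbf E[uq^2]\ge1-9^d\zeta\ge\tfrac12,\qquad \mathbf E[uq^4]\le81^dU.$$
Hölder's inequality says that $\mathbf E[uq^2]\le\mathbf E[u|q|]^{2/3}\,\mathbf E[uq^4]^{1/3}$. Hence
$$\mathbf E[u|q|]\ge\frac1{3\cdot9^d\sqrt U}=\frac{2\zeta}\beta.$$

On the space of polynomials of degree at most $d$, consider the strictly convex function
$$J(p)=\beta\,\mathbf E[u\ln\cosh p]+\mathbf E[(u-1)p].$$
Since $\ln\cosh s\ge|s|-\ln2$, we have $J(p)\ge\zeta\|p\|_2-\beta U\ln2$. So $J$ has a unique minimizer $p$. Its derivative vanishes there, which means that
$$\mathbf E\big[u(1+\beta\tanh p)\,q\big]=\mathbf E[q]$$
for every $q$ of degree at most $d$. Take $\tilde u=u(1+\beta\tanh p)$.

For fixed $U$ and $\zeta$, uniqueness and the lower bound on $J$ make $p$ depend continuously on $u\in L^2$. In particular, the density built in Section 3.1 is measurable. ■
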